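# Multi-Source Data Selection via Fixed Swaps: A Relaxation-Free Proof of the ReSGD Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source data selection asks for a few samples from each of several sources such that their union trains a good model. Cai et al. recently proposed the algorithm ReSGD for this task and proved that it attains the approximation ratio $\frac{\gamma^2}{\beta+\beta(1-\gamma)+\gamma^2}$ for monotone $(\gamma,\beta)$-weakly submodular utilities. Their proof builds a continuous relaxation, differentiates it, and establishes a first-order inequality at a fractional encoding of the optimum. We prove the same theorem without these three steps. For an arbitrary set function, overwriting one draw of ReSGD by a fixed sample gains almost nothing in expectation. A deterministic local-search inequality, applied once to the returned subset, then gives the guarantee with the same ratio, learning rate and convergence rate. For a single source, the same approach improves the ratio to $\frac{\gamma}{\gamma+\beta}$.

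## 1 Introduction

In bilevel data selection, a subset of the training data is judged by the loss of the model trained on it. When the data come from several sources with separate budgets, this amounts to maximizing a set function under a partition constraint. The ReSGD algorithm of Cai et al. [2] keeps one categorical prior per source, updates it by projected steps, and samples its output from a randomly chosen iterate. The main theorem of [2] (Theorem 3 there) bounds the expected utility of this output under weak submodularity.

The proof in [2], like the related analyses in [12, 13], treats the algorithm as a gradient method for a continuous extension $\Psi$ of the utility. This requires three steps.

1. **Differentiating the relaxation.** The function $\Psi$ is expanded over all outcomes of the draws and differentiated, to show that the update is an unbiased gradient estimate [2, Theorem 1].
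2. **Encoding the optimum.** The optimal subset is replaced by a fractional prior $\pi^*$, and $\langle\pi^*,\nabla\Psi(\pi)\rangle$ is translated back into marginal gains [2, Theorem 4, first half of the proof].
3. **Evaluating the gradient along the iterate.** A second expansion does the same for $\langle\pi,\nabla\Psi(\pi)\rangle$ [2, Theorem 4, second half of the proof].

However, $\Psi$ appears in neither the algorithm nor the theorem. We therefore ask:

> Can the guarantee of ReSGD be proved directly for the returned subset, with no relaxation?

It can. Regard each draw as filling a *slot*. If putting a fixed sample into a fixed slot were profitable on average, the prior would keep moving toward the point mass on that sample, which is impossible in a bounded simplex. Thus no fixed swap is noticeably profitable, and this is the only property that a local-search analysis needs. Our contributions are as follows.

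- We give a complete proof of [2, Theorem 3] from two short, independent lemmas. The first uses no submodularity, and the second uses no probability. One conditional expectation, Eq. (6), replaces the calculus in the three steps above.
- We make the error term explicit, and we obtain a better ratio for ReSGD when there is only one source.

The tools are classical. The first lemma rests on Zinkevich's telescoping argument [14], and the second on the exchange argument of Thiery and Ward [9]. Both arguments also occur inside the proof in [2]. We join them as in the price-of-anarchy analysis of no-regret play [1, 8], and this makes the rest of that proof unnecessary. Appendix A discusses these sources.

## 2 Multi-Source Data Selection: Problem and Algorithm

This section recalls the problem and the algorithm of [2] in set-function notation.

### 2.1 Multi-Source Bilevel Data Selection

A dataset $\mathcal D$ of size $n$ is partitioned into sources $\mathcal D_1,\dots,\mathcal D_h$ of sizes $n_1,\dots,n_h$, with integer budgets $K_i\ge1$. Let $K_{\max}\triangleq\max_iK_i$. A set $A$ is *feasible* if $|A\cap\mathcal D_i|\le K_i$ for every $i$.

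Let $\theta^*(A)$ be the model trained on $A$, and let $\mathcal L(\theta)\triangleq\sum_{e\in\mathcal D}\ell(e;\theta)$ be the upper-level loss. The utility of $A$ is
$$f(A)\triangleq\mathcal L(\theta_{\rm init})-\mathcal L(\theta^*(A)),$$
and $O$ denotes a feasible set of maximum utility. We write
$$A+e\triangleq A\cup\{e\},\qquad f(e\mid A)\triangleq f(A+e)-f(A),\qquad M\triangleq\max_{A,e}|f(e\mid A)|.$$

### 2.2 The ReSGD Algorithm

A *slot* is a pair $a=(i,k)$ with $i\in[h]$ and $k\in[K_i]$. An *assignment* puts in each slot $a=(i,k)$ an entry $d_a\in\mathcal D_i\cup\{\bot\}$. Here $\bot$ is a blank, with $A+\bot\triangleq A$, and repeated entries are allowed. Let $S$ be the set of non-blank entries, and let $S_{-a}$ be the set of non-blank entries in the slots other than $a$. Then $S$ is feasible and $S=S_{-a}+d_a$.

A prior for source $i$ is a point $\pi_i$ of $\Delta_i\triangleq\{p\in\mathbb R_{\ge0}^{\mathcal D_i}:\|p\|_1\le1\}$. To *sample from* $\pi=(\pi_1,\dots,\pi_h)$ is to fill all slots independently, where slot $(i,k)$ receives $e$ with probability $\pi_{i,e}$ and is blank with the remaining probability. Let $\Pi_{\Delta_i}$ denote Euclidean projection.

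> **Algorithm 1: ReSGD [2].**
> **Input:** arbitrary initial priors $\pi^0_i\in\Delta_i$, learning rate $\eta>0$, number of rounds $T$.
>
> For $t=0,\dots,T-1$:
> 1. Sample an assignment $d^t$ from $\pi^t$, with associated sets $S^t$ and $S^t_{-a}$.
> 2. Set $g^t_{i,e}\triangleq K_i\,f(e\mid S^t_{-(i,1)})$ for all $i\in[h]$ and $e\in\mathcal D_i$.
> 3. Set $\pi^{t+1}_i\triangleq\Pi_{\Delta_i}(\pi^t_i+\eta g^t_i)$ for all $i\in[h]$.
>
> **Output:** choose $\tau$ uniformly from $\{0,\dots,T-1\}$, sample an assignment from $\pi^\tau$, and return its set $S$.

**Remark 1.** Cai et al. evaluate the marginal gain in step 2 by the reducible-loss identity [7]
$$f(e\mid A)=\ell(e;\theta^*(A))-\ell(e;\theta^*(\mathcal D)).\tag{1}$$
In their Bayesian model, losses are negative log predictive probabilities, and (1) is the logarithm of the product rule $p(\mathcal D\mid A+e)\,p(e\mid A)=p(e\mid\mathcal D)\,p(\mathcal D\mid A)$. Their proof is carried out for the marginal gains in step 2, and so is ours. Whenever (1) holds, the two implementations have identical iterates.

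## 3 A Direct View of ReSGD via Fixed Swaps

This section states the only property of ReSGD that we need. For an assignment, a slot $a=(i,k)$ and a sample $o\in\mathcal D_i$, define the *swap gain*
$$\delta(a,o)\triangleq f(S_{-a}+o)-f(S).$$
This is the change in utility when the entry in slot $a$ is overwritten by $o$.

**Lemma 1 (Proof in Appendix B).** *Let $f$ be any set function. For every slot $a=(i,k)$ and every $o\in\mathcal D_i$, the output assignment of Algorithm 1 satisfies*
$$K_i\,\mathbb E[\delta(a,o)]\le R_i\triangleq\frac1{\eta T}+\frac{\eta\,n_iK_i^2M^2}{2}.$$

The pair $(a,o)$ is fixed before the algorithm runs, so the lemma does not say that a realized output is a local optimum. Fixed swaps suffice because the elements of $O$ can be given their own slots in advance, whatever is later drawn into those slots.

## 4 Approximation Guarantee under Weak Submodularity

This section shows that small swap gains force high utility. We first recall the hypothesis.

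**Definition 1 ([3, 9]).** Let $\gamma\in(0,1]$ and $\beta\ge1$. The function $f$ is *monotone $(\gamma,\beta)$-weakly submodular* if all $A\subseteq B\subseteq\mathcal D$ satisfy $f(A)\le f(B)$ and
$$\sum_{e\in B\setminus A}f(e\mid A)\ge\gamma\big(f(B)-f(A)\big),\tag{2}$$
$$\sum_{e\in B\setminus A}f(e\mid B\setminus\{e\})\le\beta\big(f(B)-f(A)\big).\tag{3}$$

As in [2, Appendix D], we take $f(\emptyset)\ge0$ throughout. Equality holds when training on no data returns $\theta_{\rm init}$. Put
$$C\triangleq\beta+\beta(1-\gamma)+\gamma^2=\gamma^2+(2-\gamma)\beta\ge1.$$
Since $O$ is feasible, we can fix distinct slots $a(o)$ for $o\in O$, each belonging to the source of $o$.

**Lemma 2 (Proof in Appendix C).** *If $f$ is monotone $(\gamma,\beta)$-weakly submodular, then every assignment satisfies*
$$\gamma^2f(O)-C\,f(S)\le\sum_{o\in O}\delta(a(o),o).\tag{4}$$

Taking expectations in (4) and applying Lemma 1 gives the main theorem of [2].

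**Theorem 1 ([2, Theorem 3]; Proof in Appendix C).** *If $f$ is monotone $(\gamma,\beta)$-weakly submodular, then for any initial priors and $\eta=1/\sqrt{nK_{\max}^2T}$, the output of Algorithm 1 satisfies*
$$\mathbb E[f(S)]\ge\frac{\gamma^2}{\beta+\beta(1-\gamma)+\gamma^2}\,f(O)-\frac{h+M^2/2}{C}\sqrt{\frac{nK_{\max}^2}{T}}.$$

**Remark 2.** In [2] the error is written as $\mathcal O(\sqrt{nK_{\max}^2/T})$. That notation absorbs $M^2$ and the initial squared distance to $\pi^*$, which can be as large as $2h$. Theorem 1 displays the same dependence explicitly. Appendix D shows that the factor $h$ is unavoidable.

With a single source, all of $O$ can be tested in one slot. This gives a ratio that is strictly larger than $\gamma^2/C$ whenever $\gamma<1$.

**Proposition 1 (Proof in Appendix D).** *If $h=1$, then under the hypotheses of Theorem 1,*
$$\mathbb E[f(S)]\ge\frac{\gamma}{\gamma+\beta}\,f(O)-\frac{1+M^2/2}{\gamma+\beta}\sqrt{\frac{nK_1^2}{T}}.$$

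## 5 Conclusion

The guarantee of ReSGD follows from two facts about swaps. The projected update makes every fixed swap nearly unprofitable in expectation, and weak submodularity bounds $\gamma^2f(O)-Cf(S)$ by a sum of fixed swap gains. The relaxation helps to motivate the algorithm, but its analysis needs neither the relaxation nor its gradient.

## References

[1] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. *STOC*, 2008.

[2] S. Cai, Q. Zhang, S. Ma, S. Liang, Y. Jing, and D. Tao. Probabilistic multi-source data selection via learnable categorical priors: Variance reduction and guaranteed derandomization. arXiv:2610.14942, 2026.

[3] A. Das and D. Kempe. Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *JMLR*, 19, 2018.

[4] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

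[5] S. Fu, Y. Qiao, D. Tao, Z. Wan, and Q. Zhang. Poisson exchange beyond submodularity: Effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569, 2026.

[6] H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. *NeurIPS*, 2017.

[7] S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.

[8] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

[9] T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. *COLT*, 2022. Numbering follows arXiv:2102.09644.

[10] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

[11] Q. Zhang, W. Huang, C. Jin, P. Zhao, Y. Shu, L. Shen, and D. Tao. Multinoulli extension: A lossless yet effective probabilistic framework for subset selection over partition constraints. *ICML*, 2025.

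[12] Q. Zhang, W. Huang, Y. Sun, Y. Shu, Y. Yu, and D. Tao. Multinoulli extension: A lossless continuous relaxation for partition-constrained subset selection. arXiv:2603.21492, 2026.

[13] Q. Zhang, Y. Sun, C. Jin, X. Zhang, Y. Shu, P. Zhao, L. Shen, and D. Tao. Effective policy learning for multi-agent online coordination beyond submodular objectives. arXiv:2509.22596, 2025.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Related Work

**Continuous Relaxations.** Hassani et al. [6] analyzed projected gradient methods for continuous submodular maximization through a first-order inequality. For partition constraints, the categorical relaxation was introduced in [11] as the multinoulli extension. Its stationary points were shown to attain the ratio $\gamma^2/C$ in [13] for unit budgets and in [12] for general budgets. Cai et al. [2] take this route for bilevel data selection. These are the closest analyses we know, and each passes through the gradient of the extension.

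**Local Search.** Swap-optimal bases are $1/2$-approximate for monotone submodular maximization over a matroid [4]. Thiery and Ward [9] introduced the upper ratio $\beta$ and extended exchange arguments to weakly submodular functions. The three uses of weak submodularity in our Lemma 2 come from the proof of their Lemma 5.2, and they also appear in [2]. We apply them to a single assignment, which may contain blanks and repetitions. Other algorithms achieve better ratios than ReSGD is known to achieve [5, 9, 11].

**No-Regret Learning in Games.** Vetta [10] bounded the inefficiency of equilibria in games with submodular welfare, and Blum et al. [1] extended the bound to no-regret play. Roughgarden [8] showed that such an extension follows from any pointwise *smoothness* inequality. We borrow this plan, with the slots as players and $f$ as their common payoff. In that language, Lemma 1 says that ReSGD outputs an approximate coarse correlated equilibrium, and Lemma 2 is a smoothness inequality. The slots of one source share a single learner, so symmetry gives all of them its regret bound.

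The proofs below invoke no result from these works.

## B Proof of Lemma 1

*Proof.* Permuting the slots of source $i$ does not change the law of the output assignment, so we may assume $a=(i,1)$. Let $v\in\Delta_i$ be the point mass on $o$, and let $V_t\triangleq\|\pi_i^t-v\|_2^2\in[0,2]$. Projection onto the convex set $\Delta_i$ does not increase the distance to $v$, and $\|g_i^t\|_2^2\le n_iK_i^2M^2$. Hence
$$V_{t+1}\le\|\pi_i^t+\eta g_i^t-v\|_2^2\le V_t-2\eta\langle g_i^t,v-\pi_i^t\rangle+\eta^2n_iK_i^2M^2.\tag{5}$$

Let $\delta_t\triangleq f(o\mid S^t_{-a})-f(d_a^t\mid S^t_{-a})$ be the swap gain in round $t$. Given $\pi^t$ and $S^t_{-a}$, the entry $d_a^t$ is still distributed according to $\pi_i^t$, and a blank has zero marginal gain. Therefore
$$K_i\,\mathbb E[\delta_t\mid\pi^t,S^t_{-a}]=g^t_{i,o}-\sum_{e\in\mathcal D_i}\pi^t_{i,e}\,g^t_{i,e}=\langle g_i^t,v-\pi_i^t\rangle.\tag{6}$$

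Since $\tau$ is uniform, $\mathbb E[\delta(a,o)]=\frac1T\sum_{t=0}^{T-1}\mathbb E[\delta_t]$. Taking expectations in (5), substituting (6) and summing over $t$ gives
$$2\eta TK_i\,\mathbb E[\delta(a,o)]\le\mathbb E[V_0-V_T]+T\eta^2n_iK_i^2M^2\le2\eta TR_i.\qquad\square$$

## C Proof of Theorem 1

We first prove the deterministic inequality.

*Proof of Lemma 2.* Let $c_a\triangleq f(S)-f(S_{-a})\ge0$ be the cost of emptying slot $a$. If $d_a$ is blank or also occupies another slot, then $c_a=0$. The remaining slots hold distinct elements of $S$, and for these $S_{-a}=S\setminus\{d_a\}$. So (3), applied to $\emptyset\subseteq S$, gives
$$\sum_ac_a\le\sum_{e\in S}f(e\mid S\setminus\{e\})\le\beta f(S).\tag{7}$$

Fix $o\in O$ and let $a=a(o)$. The set $S+o$ arises from $S_{-a}$ by adding $d_a$ and $o$, whose marginal gains at $S_{-a}$ are $c_a$ and $c_a+\delta(a,o)$. Both gains are nonnegative, so even when fewer than two new elements are added, (2) gives
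$$\gamma\big(c_a+f(o\mid S)\big)\le2c_a+\delta(a,o).$$
Rearranging and summing over $o\in O$, we obtain
$$\sum_{o\in O}\delta(a(o),o)\ge\gamma\sum_{o\in O}f(o\mid S)-(2-\gamma)\sum_{o\in O}c_{a(o)}\ge\gamma^2\big(f(O)-f(S)\big)-(2-\gamma)\beta f(S).$$
In the last step, the first sum is bounded by (2) for $S\subseteq S\cup O$ together with $f(S\cup O)\ge f(O)$. The second is bounded by (7), because the slots $a(o)$ are distinct. This is (4). $\square$

*Proof of Theorem 1.* Apply (4) to the output assignment and take expectations. At most $K_i$ elements of $O$ lie in $\mathcal D_i$, so Lemma 1 gives
$$\gamma^2f(O)-C\,\mathbb E[f(S)]\le\sum_{i=1}^hR_i\le\frac h{\eta T}+\frac{\eta\,nK_{\max}^2M^2}{2}=\Big(h+\frac{M^2}2\Big)\sqrt{\frac{nK_{\max}^2}T}.$$
Dividing by $C$ completes the proof. $\square$

## D The Single-Source Case and the Dependence on $h$

Nothing in this section is needed for Theorem 1.

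*Proof of Proposition 1.* Let $a=(1,1)$. By monotonicity and (2),
$$\gamma\big(f(O)-f(S)\big)\le\gamma\big(f(S_{-a}\cup O)-f(S_{-a})\big)\le\sum_{o\in O}f(o\mid S_{-a})\le K_1c_a+\sum_{o\in O}\delta(a,o).$$
Symmetry of the slots and (7) give $K_1\mathbb E[c_a]\le\beta\,\mathbb E[f(S)]$. By Lemma 1, the last sum has expectation at most $R_1$. Hence $(\gamma+\beta)\,\mathbb E[f(S)]\ge\gamma f(O)-R_1$, and substituting $\eta$ finishes the proof. $\square$

**The factor $h$ is necessary.** Take $h=4T$ sources with $n_i=K_i=1$, the utility $f(A)=|A|$, and $\pi^0=0$. Then $\gamma=\beta=M=1$, $\eta=1/(2T)$ and $\pi_i^t=t/(2T)$, so $\mathbb E[f(S)]<h/4$. On the other hand, $\gamma^2f(O)/C=h/2$ and $\sqrt{nK_{\max}^2/T}=2$. The coefficient of the error term must therefore exceed $h/8$ on this instance.

## E Limitations and Broader Impact

**Limitations.** As in [2], the guarantee concerns a uniformly random iterate and exact marginal gains. In applications, identity (1) may hold only approximately. If each marginal gain in step 2 is computed with error at most $\xi$, the inner product in (6) changes by at most $2K_i\xi$. Lemma 1 then holds with $M$ replaced by $M+\xi$ and with $2K_i\xi$ added to $R_i$. This additional error does not vanish as $T$ grows.

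**Broader Impact.** This paper simplifies the analysis of an existing algorithm. It introduces no new method or data and reports no experiments.
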